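\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\ovX}{\overline{X}}
\newcommand{\ovOmega}{\overline{\Omega}}
\newcommand{\nxt}{\mathrm{next}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sparse Polynomial Models of Factorable Functions for Global Optimization Under Dependent Uncertainty}
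\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns guaranteed bounds on expected-value objectives with many dependent random variables. Relaxations that partition the uncertainty set need exponentially many cells, and Taylor models need quasi-polynomially many terms. We prove that an analytic factorable function with $s$ operations can be approximated within $\epsilon$, uniformly on a box of any dimension, by a polynomial of logarithmic degree that is computed deterministically, as a list of monomials, in $s^{O(1)}(2+M/\epsilon)^{O_r(1)}$ operations. Here $r$ is a radius of analyticity and $M$ bounds the variation within that radius. Both are certified by one pass through the computational graph, whose depth and width are unrestricted. It follows that, for fixed $r$, a class of distributions admits second-order convergent relaxations in polynomial time if and only if its moments of logarithmic order can be computed in polynomial time. Gaussian copulas with arbitrary correlation matrices are shown to qualify. With a fixed number of decisions, this gives a deterministic fully polynomial additive approximation scheme for global optimization under uncertainty.
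\end{abstract}

\section{Introduction}
\label{sec:intro}
This article gives a deterministic polynomial-time algorithm that replaces a factorable function of many variables by a short polynomial with a guaranteed uniform error. The motivation is the problem
\begin{equation}
\label{eq:opt}
\min_{\x\in\ovX}\ F(\x),\qquad F(\x)\equiv\E[f(\x,\bom)],
\end{equation}
where $f$ is nonconvex and $\bom\in\R^{n_\omega}$ is random. To solve \eqref{eq:opt} by spatial branch-and-bound (B\&B), one needs convex and concave relaxations of $F$ that hold with certainty. In energy systems, process networks and predictive control, $\bom$ may have a component for every location and time period, and these components are strongly correlated. The question is whether such relaxations can be computed at a cost polynomial in $n_\omega$ and in the inverse tolerance, and for which distributions.

Sample-average approximation (SAA) copes with high dimension and with dependence, but its bounds are only statistical \cite{SDR}. Shao and Scott \cite{ShaoScott} obtained rigorous relaxations by applying Jensen's inequality to McCormick relaxations \cite{McCormick} on the cells of a partition of the uncertainty set, and they proved second-order convergence. They treat dependence by writing $\bom$ as a factorable image of simpler variables. Their partitions grow exponentially with $n_\omega$, and they regard exhaustive partitioning as the price of determinism.

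Deterministic cubature avoids this growth in special cases. Polynomial bounds are known for independent variables under summability conditions on the derivatives \cite{DKLNS} or on the Fourier coefficients \cite{Goda} of the integrand. Integrals with weak local interactions can be approximated in relative error by correlation decay or complex interpolation \cite{GS,Barvinok26}. These results do not cover a general computational graph under a general joint distribution.

A third approach encloses $f$ between $P-\epsilon$ and $P+\epsilon$ for a polynomial $P$, and integrates $P$ using the moments of $\bom$ \cite{SCGP}. Since the enclosure is uniform, dependence does no harm. Taylor and Chebyshev models provide such enclosures \cite{MakinoBerz,RVHC}. However, even when degree $O(\log(1/\epsilon))$ suffices, they have $n^{O(\log(1/\epsilon))}$ terms in $n$ variables (cf.~\cite{Vybiral}), and discarding small Taylor coefficients does not help. Much shorter polynomials exist, by the random sampling argument of Maurey \cite{Pisier} and of Bruck and Smolensky \cite{BS}, but a random draw carries no certificate. Deterministic constructions are known for degree two \cite{BSS}, and for mean-square error under the uniform distribution on the Boolean cube \cite{KM}.

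Our main result, Theorem \ref{thm:main}, constructs short uniform enclosures deterministically. It applies to every analytic factorable function, and its cost is polynomial when a radius of analyticity $r$ is held fixed. To our knowledge, no polynomial bound was previously known. The core is Theorem \ref{thm:circuit}, which removes the randomness from Maurey's argument for arbitrary arithmetic circuits of logarithmic degree. The proof uses the depth reduction of Valiant, Skyum, Berkowitz and Rackoff \cite{VSBR} and analytic continuation in the manner of Barvinok \cite{BarvinokBook}. Its last step, which treats products of matrices, adapts Smolyak's truncation \cite{Smolyak} and ideas from pseudorandomness for branching programs \cite{RR,BCG,PV}. The new step is Lemma \ref{lem:tree}, which approximates a circuit by an expression tree of polynomial size. Its recursion resembles multilevel Picard iteration \cite{EHJK}, with expander walks in place of random samples.

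There are three consequences for \eqref{eq:opt}. First, the distributions that admit polynomial-time relaxations are characterized exactly by a condition on their moments. Neither independence, a density, nor a partition is needed. Second, for these distributions \eqref{eq:opt} can be solved to guaranteed $\epsilon$-optimality in polynomial time when the number of decisions is fixed. Third, the error of a given SAA sample can be bounded with certainty, uniformly in $\x$. These are complexity results. The exponents are large, and no claim of practical efficiency is made.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and state the problem. Section \ref{sec:circuits} treats arithmetic circuits, and Section \ref{sec:models} proves the main theorem. Section \ref{sec:relax} derives the relaxations and their convergence. Section \ref{sec:dependent} verifies the moment condition for several models of dependence, and Section \ref{sec:concl} gives conclusions.

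\section{Preliminaries}
\label{sec:prelim}
Let $Z=[-1,1]^n$, let $Z_r=\{\z+\h:\z\in Z,\ \h\in\CC^n,\ \|\h\|_\infty\le r\}$, and let $\DD^n$ be the closed unit polydisc. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm. The longest side of an interval $X$ has length $w(X)$.

\begin{definition}
\emph{Relaxations} of $F$ on $X$ are a convex function $F^{cv}_X$ and a concave function $F^{cc}_X$ with $F^{cv}_X\le F\le F^{cc}_X$ on $X$. A family of relaxations has \emph{second-order pointwise convergence} with prefactor $\tau$ if $F^{cc}_X-F^{cv}_X\le\tau w(X)^2$ on each $X$ \cite{BM}.
\end{definition}

\begin{definition}
\label{def:factorable}
A \emph{factorable representation} of $f:Z\to\R$ is a sequence of factors $v_1,\dots,v_L=f$. The first $n$ are the coordinates. Each later factor is an affine combination of earlier ones, a product of two earlier ones, or one of the functions $\exp$, $\sin$, $\ln$, $u\mapsto1/u$ applied to an earlier one. It comes with intervals $V_j\supset v_j(Z)$, which are positive for arguments of $\ln$ and exclude zero for arguments of reciprocals. Its \emph{size} $s$ is the number of factors plus the number of operands.
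\end{definition}

The intervals $V_j$ are also required by McCormick's technique, and are usually obtained by interval arithmetic. Write $\mu_j$ and $\delta_j$ for the largest and smallest values of $|u|$ on $V_j$.

\begin{definition}
\label{def:regular}
Let $0<r\le1$ and $M>0$. Give each coordinate the \emph{radius} $\rho_j=r$, and propagate radii as follows:
\[
\begin{array}{ll@{\qquad}ll}
v_j & \rho_j & v_j & \rho_j\\ \hline
c_0+\sum_i c_iv_i & \sum_i|c_i|\rho_i & v_iv_l & \mu_i\rho_l+\mu_l\rho_i+\rho_i\rho_l\\
\exp v_i & e^{\max V_i}(e^{\rho_i}-1) & \sin v_i & e^{\rho_i}-1\\
\ln v_i & -\ln(1-\rho_i/\delta_i) & 1/v_i & (\delta_i-\rho_i)^{-1}-\delta_i^{-1}
\end{array}
\]
The representation is \emph{$(r,M)$-regular} if $\rho_i<\delta_i$ whenever the last row is used, and $\rho_L\le M$.
\end{definition}

Regularity is checked in $O(s)$ operations. All radii tend to zero with $r$, so every representation is regular for some $r$ and $M$.

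\begin{lemma}
\label{lem:holo}
An $(r,M)$-regular function is holomorphic near $Z_r$, and $|f(\z+\h)-f(\z)|\le M$ for $\z\in Z$ and $\|\h\|_\infty\le r$.
\end{lemma}
\begin{proof}
For each of the four univariate functions $\varphi$, the rule has the form
\begin{equation}
\label{eq:majorant}
\rho_j=\sum_{q\ge1}G_q\rho_i^q,\qquad G_q\ge\max_{u\in V_i}|\varphi^{(q)}(u)|/q!\,.
\end{equation}
Hence $|v_j(\z+\h)-v_j(\z)|\le\rho_j$ by induction on $j$. The condition $\rho_i<\delta_i$ keeps arguments of reciprocals away from zero and arguments of $\ln$ in the open right half-plane.
\end{proof}

The only substantial result that we use without proof is the existence of explicit expanders.

\begin{lemma}
\label{lem:expander}
There is a constant $N_*$ such that, for every $N\ge N_*$, a $16$-regular graph on $N$ vertices can be constructed deterministically in time $N^{O(1)}$ whose random walk matrix $A$ satisfies $\|A-J\|\le1/2$. Here $J$ is the matrix with all entries $1/N$.
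\end{lemma}
\begin{proof}
For fixed $D\ge3$ and $\varepsilon>0$, and all large $N$ with $ND$ even, Alon \cite{Alon} constructs in polynomial time a $D$-regular graph on $N$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt{D-1}+\varepsilon$. Take $D=16$ and $\varepsilon=1/4$.
\end{proof}

\begin{remark}
All algorithms below are deterministic. We count arithmetic operations, comparisons, and evaluations of standard univariate functions, and we do not analyze rounding errors. Integer parts are taken only of numbers bounded by the running time.
\end{remark}

\section{Problem Statement}
\label{sec:problem}
After an affine scaling, let $\ovX=[-1,1]^{n_x}$ and $\ovOmega=[-1,1]^{n_\omega}$. Put $\z=(\x,\bom)$ and $n=n_x+n_\omega$. The random vector $\bom$ may have any distribution on $\ovOmega$.

\begin{assumption}
\label{ass:regular}
An $(r,M)$-regular representation of $f$ of size $s$ is available on $Z=\ovX\times\ovOmega$.
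\end{assumption}

For fixed $r$, we seek a polynomial enclosure of $f$ with error $\epsilon$ at a cost polynomial in $s$ and $M/\epsilon$, and from it second-order relaxations of $F$. Note that $n\le s$. Fixing $r$ limits the sensitivity of the factors to a simultaneous perturbation of all inputs. It does not limit the number of inputs or the depth of the computation.

\begin{exm}
\label{ex:network}
Consider $m$ coupled oscillators over $N$ time steps, with $y^0=0$ and
\[
y_i^{t+1}=y_i^t+\frac1N\Big(x_i+\omega_{i,t}+\sum_{j=1}^mB_{ij}\sin(y_j^t-y_i^t)\Big),\qquad
f=-\frac1{m^2}\sum_{i,j}\cos(y_i^N-y_j^N),
\]
where $\sum_j|B_{ij}|\le B$. Let $\rho^t$ be the largest radius of the $y_i^t$. As long as $\rho^t\le1/2$, we have $e^{2\rho^t}-1\le4\rho^t$, and so $\rho^{t+1}\le(1+4B/N)\rho^t+2r/N$. With $r=e^{-4B}/4$, this gives $\rho^t\le1/2$ for all $t\le N$. Thus $f$ is $(e^{-4B}/4,\,2)$-regular for every $m$ and $N$. It involves $mN$ random variables, and its expression tree has size exponential in $N$. \qed
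\end{exm}

\begin{exm}
Partitions and truncated Taylor series both fail to meet our objective. Let $\bom$ be uniform and let $f=n_\omega^{-1}\sum_j\omega_j^2$, which is $(1,3)$-regular. On a cell with sides $w_j$ and probability $p$, Jensen's inequality loses $n_\omega^{-1}\sum_jw_j^2/12\ge p^{2/n_\omega}/3$. By convexity, $N$ cells lose at least $N^{-2/n_\omega}/3$ in total. The relaxations of \cite{ShaoScott} therefore need $N\ge(3\epsilon)^{-n_\omega/2}$.

Next let $f=(2-n^{-1}\sum_jz_j)^{-1}$, which is $(\frac12,1)$-regular. Its Taylor coefficients are positive. Those of degree $k$ sum to $2^{-k-1}$, and each is at most $2^{-k-1}k!/n^k$. Evaluating at $(1,\dots,1)$ shows that any selection of Taylor terms with error $2^{-k-2}$ has at least $n^k/(2\,k!)$ members. \qed
\end{exm}

\section{Sparsifying Arithmetic Circuits}
\label{sec:circuits}
This section approximates a homogeneous polynomial of degree $k$, given by a circuit, by a list of monomials. The cost may grow like $2^{O(k)}$, but the exponents of the circuit size and of the inverse accuracy must not depend on $k$.

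\begin{definition}
A \emph{circuit} is a finite ordered set of \emph{nodes}, one of which is the output. Each node $g$ has a list of \emph{terms}. A term consists of a real coefficient $c$, a multiplier $\zeta\in\{1,z_1,\dots,z_n\}$, and a possibly empty list of earlier nodes $h_1,\dots,h_q$, called its \emph{children}. The \emph{value} and \emph{mass} of $g$ are
\[
[g]=\sum_{\text{terms of }g}c\,\zeta\,[h_1]\cdots[h_q],\qquad
m(g)=\sum_{\text{terms of }g}|c|\,m(h_1)\cdots m(h_q).
\]
The value and mass of the circuit are those of its output. Its \emph{size} is the total number of nodes, terms and children. A \emph{parse tree} of $g$ consists of one term of $g$ and a parse tree of each of its children. The \emph{span} is the largest number of terms in a parse tree of any node.
\end{definition}

Clearly $|[g]|\le m(g)$ on $\DD^n$. Nodes and terms of zero mass are always deleted.

\begin{definition}
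A circuit is \emph{graded of degree $k$} if its nodes have degrees $d(g)\in\{1,\dots,k\}$, the output has degree $k$, and the following holds. Terms of nodes of degree one have the form $cz_i$. Terms of nodes of degree $d\ge2$ have the form $c[h_1]\cdots[h_q]$ with $q\ge2$ and $\sum_id(h_i)=d$. A graded circuit is \emph{quadratic} if always $q=2$, and \emph{balanced} if always $q\le5$ and $d(h_i)\le d/2$. It is a \emph{tree} if every node other than the output occurs exactly once as a child.
\end{definition}

A graded circuit of degree $k$ has span less than $2k$, since its parse trees have at most $k$ leaves.

\subsection{Balancing}
The first lemma is the depth reduction of \cite{VSBR}. We include the proof because we need it to preserve mass.

\begin{lemma}
\label{lem:balance}
A quadratic circuit can be converted in polynomial time into a balanced circuit with the same degree, value and mass.
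\end{lemma}
\begin{proof}
Write each term as $c[g_1][g_2]$ with $d(g_1)\ge d(g_2)$. Put $[g:g]=1$, and put $[g:h]=0$ if $h\ne g$ and $d(h)\ge d(g)$. For $d(h)<d(g)$, define
\[
[g:h]=\sum_{\text{terms of }g}c\,[g_1:h]\,[g_2],
\]
which is homogeneous of degree $d(g)-d(h)$. Let $\sum^{(q)}$ denote the sum over all nodes $t$ and all terms $c[t_1][t_2]$ of $t$ with $d(t)>q\ge d(t_1)$. Then
\begin{align}
[g]&={\sum}^{(q)}c\,[g:t]\,[t_1]\,[t_2], && 1\le q<d(g),\label{eq:front1}\\
[g:h]&={\sum}^{(q)}c\,[g:t]\,[t_1:h]\,[t_2], && d(h)\le q<d(g).\label{eq:front2}
\end{align}
Both identities follow by induction on $d(g)$. The terms of $g$ with $d(g_1)\le q$ give the summands with $t=g$. In the other terms, apply the induction hypothesis to $g_1$ and use the definition of $[g:t]$.

The new circuit has a node for each $[g]$ and for each $[g:h]$ with $d(h)<d(g)$. Those of degree one are written out as linear forms. If $d=d(g)\ge2$, use \eqref{eq:front1} with $q=\lfloor d/2\rfloor$. All three factors then have degree at most $d/2$. If $d=d(g)-d(h)\ge2$, use \eqref{eq:front2} with $q=d(h)+\lfloor d/2\rfloor$. In a nonzero summand, the first two factors have degree at most $d/2$, and $d(t_2)\le d$. If $d(t_2)\ge2$, expand $[t_2]$ once by the preceding rule. After omitting factors equal to $1$, we have a balanced circuit of polynomial size. The same identities hold when all coefficients are replaced by their absolute values and $\z=(1,\dots,1)$, so the mass is unchanged.
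\end{proof}

\subsection{Forests}
The next step rewrites all sums in a circuit as a single orthogonal projection.

\begin{definition}
A \emph{forest} for a circuit is a finite set $S$ of \emph{states}, divided into nonempty \emph{blocks} $S_g$, one for each node. Every state $a\in S_g$ is assigned a term of $g$. If this term has children $h_1,\dots,h_q$, then $a$ has \emph{child states} $a_i\in S_{h_i}$ for $1\le i\le q$. No state is used as a child state more than once.
\end{definition}

Fix $\z\in\DD^n$. For $Y\in\CC^S$, define
\[
\Phi(Y)(a)=\mathrm{sgn}(c)\,\zeta\,Y(a_1)\cdots Y(a_q),
\]
where $c$ and $\zeta$ belong to the term assigned to $a$. Let $J$ replace each entry of a vector by the average over its block. The equation
\begin{equation}
\label{eq:W}
W=J\Phi(W)
\end{equation}
determines $W$ block by block. The solution is constant on blocks, and its entries have modulus at most one.

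\begin{lemma}
\label{lem:forest}
Let a circuit have size $\sigma$ and span at most $\kappa$, and let $0<\eta\le1/2$. In $(\sigma\kappa/\eta)^{O(1)}$ operations one can construct a forest whose blocks have at least $N_*$ states, such that
\[
\big|W(a)-[g]/m(g)\big|\le\eta\qquad\text{for all nodes }g,\ a\in S_g,\ \z\in\DD^n.
\]
\end{lemma}
\begin{proof}
Give a term $\theta$ of $g$ the weight $p_\theta=|c|\,m(h_1)\cdots m(h_q)/m(g)$. These weights sum to one. Let $N=\max(N_*,\lceil\sigma\kappa/\eta\rceil)$, and process the nodes from last to first. The block $S_g$ consists of the states already created for it and $N$ new states. Assign terms to these states so that $\theta$ is used $\lfloor p_\theta|S_g|\rfloor$ or $\lceil p_\theta|S_g|\rceil$ times. Then create new child states for every state of $S_g$. The result is a disjoint union of at most $\sigma N$ parse trees, so $|S|\le\sigma\kappa N$.

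The block values of $W$ obey the same recursion as $[g]/m(g)$, with $p_\theta$ replaced by frequencies $\tilde p_\theta$ that satisfy $\sum_\theta|p_\theta-\tilde p_\theta|\le\sigma/N$. All values have modulus at most one. Hence the error at $g$ is at most $\sigma/N$ plus the largest sum of errors over the children of a term. By induction, it is at most $\sigma/N$ times the size of the largest parse tree of $g$.
\end{proof}

Place an expander from Lemma \ref{lem:expander} on each block, and let $A$ be the resulting block diagonal matrix. Since $AJ=JA=J$,
\begin{equation}
\label{eq:mix}
\|A^l-J\|\le2^{-l},\qquad l\ge1.
\end{equation}
Each entry of $A^lY$ is an average of $Y$ over the endpoints of $16^l$ walks. Neither the forest nor $A$ depends on $\z$.

\subsection{From Circuits to Trees}
Unrolling a balanced circuit exactly gives a tree of size $\sigma^{O(\log k)}$. Replacing $J$ by an accurate power of $A$ at every level also leaves a factor $\log k$ in the exponent. We instead expand $J$ in a telescoping series and give each path from the root a single budget of walk steps. Telescoping increases the mass, and this increase is multiplied over all vertices of a parse tree. We therefore use a few long increments at the many vertices of low degree, and many short increments at the few vertices of high degree.

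\begin{lemma}
\label{lem:tree}
Let a balanced circuit have size $\sigma$, degree $k$, value $p$ and mass $m$, and let $0<\eta\le1/2$. In $(\sigma2^k/\eta)^{O(1)}$ operations one can construct a tree of degree $k$ and mass at most $64^km$ whose value differs from $p$ by at most $\eta m$ on $\DD^n$.
\end{lemma}
\begin{proof}
Take a forest from Lemma \ref{lem:forest} with accuracy $\eta/2$. A state has the degree of its node. Let $S^d$ be the set of states of degree $d$, and let $\|\cdot\|_d$ be the Euclidean norm of the restriction to $S^d$. Both $A$ and $J$ act on each $S^d$ separately. Set
\[
T=\big\lceil12k+\log_2(2\sqrt{|S|}/\eta)\big\rceil,\qquad\lambda_d=\lceil T/d\rceil .
\]
On $S^d$, write $\lambda=\lambda_d$ and define
\[
\Delta_0=A^{\lambda},\qquad\Delta_j=A^{(j+1)\lambda}-A^{j\lambda}\quad(j\ge1).
\]
Then $\|\Delta_0\|\le1$, and $\|\Delta_j\|\le2\cdot2^{-j\lambda}$ by \eqref{eq:mix}. For each integer budget $0\le b\le T$, define $W^b\in\CC^S$ by
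\begin{equation}
\label{eq:budget}
W^b=\sum_{j=0}^{\lfloor b/\lambda\rfloor}\Delta_j\,\Phi(W^{b-j\lambda})\qquad\text{on }S^d.
\end{equation}
This is a recursion in $d$, because $\Phi$ on $S^d$ reads only states of degree at most $d/2$. Since $\lfloor b/\lambda\rfloor\le d$, the right side contains at most $2d+1$ signed powers of $A$.

Unroll \eqref{eq:budget} into a tree whose nodes are labeled by pairs $(a,b)$ and have value $W^b(a)$. Such a node has one term for each index $j$, each signed power $\pm A^l$ in $\Delta_j$, and each walk of length $l$ from $a$. If the walk ends at $a'$, the term has coefficient $\pm16^{-l}$ times the sign at $a'$, and it has the multiplier of $a'$. Its children are new nodes labeled $(a'_i,b-j\lambda)$, one for each child state of $a'$. The output is $(a_*,T)$, where $a_*$ is any state in the block of the original output. This tree is balanced. We bound its mass, error and size.

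\emph{Mass.} The absolute coefficients at a node of degree $d$ sum to at most $2d+1$. Hence its mass is at most the largest value of $\prod_v(2d_v+1)$ over its parse trees, where $d_v$ is the degree at the vertex $v$. There are $d_v$ leaves below $v$, and we share $\log_2(2d_v+1)$ equally among them. The vertex $i$ levels above a leaf has degree at least $2^i$, and $t^{-1}\log_2(2t+1)$ is decreasing. Each leaf therefore receives at most $\sum_{i\ge0}(i+2)2^{-i}=6$. Thus the mass is at most $2^{6d}$. In particular,
\begin{equation}
\label{eq:sup}
|W^b(a)|\le2^{6d},\qquad a\in S^d,\quad0\le b\le T.
\end{equation}

\emph{Error.} We prove by induction on $d$ that
\begin{equation}
\label{eq:err}
\|W^b-W\|_d\le2^{12d-b}\sqrt{|S|},\qquad0\le b\le T.
\end{equation}
The matrices $\Delta_j$ in \eqref{eq:budget} sum to $A^l$ with $l=(\lfloor b/\lambda\rfloor+1)\lambda>b$. By \eqref{eq:W}, on $S^d$ we have
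\begin{equation}
\label{eq:split}
W^b-W=\sum_{j=0}^{\lfloor b/\lambda\rfloor}\Delta_j\big(\Phi(W^{b-j\lambda})-\Phi(W)\big)+(A^l-J)\Phi(W).
\end{equation}
The last term has norm at most $2^{-b}\sqrt{|S|}$. For $d=1$, the sum vanishes because there are no child states. Let $d\ge2$, $a\in S^d$ and $0\le b'\le T$. Exchanging the factors one at a time and using \eqref{eq:sup} gives
\[
|\Phi(W^{b'})(a)-\Phi(W)(a)|\le\sum_i2^{6(d-d(a_i))}\,|W^{b'}(a_i)-W(a_i)|.
\]
There are at most five child states, and no state is a child state twice. The Cauchy--Schwarz inequality and the induction hypothesis therefore give
\[
\|\Phi(W^{b'})-\Phi(W)\|_d^2\le5\sum_{e\le d/2}2^{12(d-e)}\,2^{24e-2b'}|S|\le10\cdot2^{18d-2b'}|S|.
\]
Take $b'=b-j\lambda$ in \eqref{eq:split}. The factor $2^{j\lambda}$ is canceled by the bound on $\|\Delta_j\|$, so
\[
\|W^b-W\|_d\le\big(4(2d+1)2^{9d}+1\big)\,2^{-b}\sqrt{|S|}.
\]
Since $4(2d+1)+1\le8^d$ for $d\ge2$, this proves \eqref{eq:err}. By the choice of $T$, $|W^T(a_*)-W(a_*)|\le\eta/2$. Hence $|W^T(a_*)-p/m|\le\eta$.

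\emph{Size.} A term of the tree is reached from the output through at most $H=1+\lfloor\log_2k\rfloor$ nodes. Their degrees $d_1,d_2,\dots$ at least halve at each step, so $\sum_i1/d_i\le2$. The indices $j_i$ chosen along the way satisfy $\sum_ij_i\lambda_{d_i}\le T$, because the budget never becomes negative. The walks along the way thus have total length at most
\[
\sum_i(j_i+1)\lambda_{d_i}\le T+\sum_i(T/d_i+1)\le3T+H.
\]
The term is determined by these walks, the signed powers, and the positions of the children followed. The number of terms is therefore at most
\[
H\,\big(5(2k+1)\big)^H\,16^{3T+H}=2^{O(T+k)}=(\sigma2^k/\eta)^{O(1)}.
\]
Multiplying the coefficients at the output by $m$ completes the construction.
\end{proof}

\subsection{From Trees to Monomials}
A tree can be written as a product of matrices \cite{Valiant}. In a matrix product, the errors of all factors multiply, so one budget suffices for the entire parse tree.

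\begin{lemma}
\label{lem:list}
Let a tree have size $\sigma$, degree $k$, value $p$ and mass $m$, and let $0<\eta\le1/2$. In $(\sigma2^k/\eta)^{O(1)}$ operations one can list monomials of degree $k$, with coefficients of modulus at most $m$, whose sum differs from $p$ by at most $\eta m$ on $\DD^n$.
\end{lemma}
\begin{proof}
Let $\nxt(g)=\emptyset$ for the output $g$. If $h_1,\dots,h_q$ are the children in a term of a node $g$, put $\nxt(h_i)=h_{i+1}$ for $i<q$ and $\nxt(h_q)=\nxt(g)$. Define $\langle\emptyset\rangle=1$ and $\langle g\rangle=[g]\,\langle\nxt(g)\rangle$. Then
\[
\langle g\rangle=\sum_{\text{terms of }g}c\,\langle h_1\rangle\quad\text{if }d(g)\ge2,\qquad
\langle g\rangle=\sum_{\text{terms of }g}c\,z_i\,\langle\nxt(g)\rangle\quad\text{if }d(g)=1.
\]
With the nodes in reverse preorder, these equations define a circuit in which each term has at most one child. Its value is $p$, and the same identities with absolute values show that its mass is $m$. The parse trees of its output are the preorder traversals of the original parse trees. Those of its other nodes are final segments of such traversals. Its span is thus at most $\kappa=2k$.

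Apply Lemma \ref{lem:forest} to this circuit with accuracy $\eta/2$. Now $\Phi(Y)=CY+E$, where $C$ has at most one nonzero entry in each row and column. The nonzero entries of the matrix $C$ and the vector $E$ are $\pm1$ or $\pm z_i$. So $\|C\|\le1$ and $\|E\|\le\sqrt{|S|}$. The bound on the span gives $(JC)^\kappa=0$, and hence $W=\sum_{l=1}^\kappa(JC)^{l-1}JE$.

Write $J=\sum_{j\ge0}\Delta_j$, where now $\Delta_0=A$ and $\Delta_j=A^{j+1}-A^j$. Then $\|\Delta_j\|\le2\cdot2^{-j}$. For an integer $T$, set
\[
\widetilde W=\sum_{l=1}^{\kappa}\ \sum_{j_1+\dots+j_l\le T}\Delta_{j_1}C\Delta_{j_2}\cdots C\Delta_{j_l}E .
\]
For an omitted term, $t=j_1+\dots+j_l$ exceeds $T$, so $2^{-t}\le2^{-T/2}2^{-t/2}$. Since $2\sum_{j\ge0}2^{-j/2}<7$,
\[
\|\widetilde W-W\|\le\kappa\,7^\kappa\,2^{-T/2}\sqrt{|S|}.
\]
This is at most $\eta/2$ for some $T=O(k+\log(|S|/\eta))$. Thus $m\widetilde W(a_*)$ has the required accuracy for any state $a_*$ in the output block.

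Expanding the powers of $A$ into walks writes $m\widetilde W(a_*)$ as a sum of at most
\[
\kappa\binom{T+\kappa}{\kappa}2^\kappa16^{T+\kappa}=2^{O(T+k)}
\]
monomials, with coefficients of modulus at most $m$. Walks stay within blocks, so each monomial is that of a parse tree of the output. It therefore has degree $k$.
\end{proof}

\begin{theorem}
\label{thm:circuit}
Let a quadratic circuit have size $\sigma$, degree $k$, value $p$ and mass $m$, and let $0<\eta\le1/2$. In $(\sigma2^k/\eta)^{O(1)}$ operations one can list the monomials of a homogeneous polynomial $P$ of degree $k$ such that
\[
\sup_{\z\in\DD^n}|P(\z)-p(\z)|\le\eta m,\qquad\|P\|_1\le m\,(\sigma2^k/\eta)^{O(1)}.
\]
The exponents are absolute constants.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:balance}, then Lemma \ref{lem:tree} with accuracy $\eta/2$, and then Lemma \ref{lem:list} with accuracy $64^{-k}\eta/2$.
\end{proof}

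\section{Sparse Models of Factorable Functions}
\label{sec:models}
Let $f_k$ be the homogeneous part of degree $k$ of the Taylor series of $f$ at the origin. Although $f_k$ may have about $n^k/k!$ monomials, it has a small circuit of controlled mass.

\begin{lemma}
\label{lem:taylor}
Under Assumption \ref{ass:regular}, for each $k\ge1$, a quadratic circuit with value $f_k$ and mass at most $Mr^{-k}$ can be constructed in $(2sk)^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Let $u_j=v_j-v_j(\mathbf 0)$. Up to terms of degree greater than $k$, the three kinds of factors give
\[
u_j=\sum_ic_iu_i,\qquad u_j=v_i(\mathbf 0)u_l+v_l(\mathbf 0)u_i+u_iu_l,\qquad u_j=\sum_{q=1}^k\frac{\varphi^{(q)}(v_i(\mathbf 0))}{q!}\,u_i^q .
\]
Forming powers by repeated multiplication gives a program of size $O(sk)$. Its lines are linear combinations and binary products, and none has a constant term. Suppose that all its coefficients are replaced by their absolute values and that it is evaluated at $(r,\dots,r)$. By \eqref{eq:majorant} and induction, the line for $u_j$ then has value at most $\rho_j$. The coefficients of degree $k$ in the output of this modified program therefore sum to at most $Mr^{-k}$.

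Create a node for the part of degree $d$ of each line of the original program, for $1\le d\le k$. For a product $u'u''$, this part is $\sum_{e=1}^{d-1}(u')_e(u'')_{d-e}$, which has the required form. For a linear combination, substitute the terms of the operands, and merge terms that have the same children and multiplier. Merging keeps the size polynomial and cannot increase the mass. Hence the mass of the output is at most the coefficient sum above.
\end{proof}

The Taylor series need not converge on $Z$. We resum it with a logarithmic change of variable, as in \cite[\S2.2]{BarvinokBook}, and obtain the main result.

\begin{theorem}
\label{thm:main}
There are an absolute constant $\nu$ and a function $\nu(r)=e^{O(1/r)}$ with the following property. Let Assumption \ref{ass:regular} hold, let $\epsilon>0$, and put
\[
\mathcal N=s^{\nu}\,(2+M/\epsilon)^{\nu(r)}.
\]
In at most $\mathcal N$ operations one can list the monomials of a real polynomial $P$ such that
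\[
|f(\z)-P(\z)|\le\epsilon\qquad\text{for all }\z\in Z_{r/2}.
\]
Moreover, $\deg P\le\nu(r)\ln(2+M/\epsilon)$ and $\|P-f(\mathbf 0)\|_1\le M\mathcal N$.
\end{theorem}
\begin{proof}
Define
\[
q=1-e^{-6/r},\qquad R=\frac{1+q}{2q},\qquad\chi(u)=-\frac r6\ln(1-qu).
\]
Then $\chi(0)=0$, $\chi(1)=1$, the Taylor coefficients of $\chi$ are nonnegative, and $R-1\ge e^{-6/r}/2$. For $|u|\le R$, the number $1-qu$ has positive real part, and its modulus lies between $(1-q)/2$ and $2$. Thus the distance from $\chi(u)$ to $[0,1]$ is at most $\frac r6\sqrt{(\ln2)^2+\pi^2/4}<r/3$. If $\z\in Z_{r/2}$, then $\|\z\|_\infty\le3/2$, and $t\z\in Z_{r/2}$ for $t\in[0,1]$. It follows that $\chi(u)\z\in Z_r$.

Fix $\z\in Z_{r/2}$ and let $\phi(u)=f(\chi(u)\z)-f(\mathbf 0)$. Any point of $Z_r$ can be reached from the origin by $\lceil1/r\rceil$ real steps and one complex step, each of length at most $r$. By Lemma \ref{lem:holo}, $\phi$ is holomorphic on $|u|\le R$ and bounded there by $3M/r$. Near zero, $\phi(u)=\sum_{k\ge1}f_k(\z)\chi(u)^k$. Its Taylor polynomial of degree $K$, evaluated at $u=1$, is therefore $\sum_{k=1}^K\beta_kf_k(\z)$. Here $\beta_k\in[0,1]$ is the sum of the coefficients of $\chi^k$ up to degree $K$, and it does not depend on $\z$. Cauchy's estimate gives
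\[
\Big|f(\z)-f(\mathbf 0)-\sum_{k=1}^K\beta_kf_k(\z)\Big|\le\frac{3M}{r}\,\frac{R^{-K}}{R-1}.
\]
This is at most $\epsilon/2$ for some $1\le K\le e^{O(1/r)}\ln(2+M/\epsilon)$.

Let $\eta=\frac12(r/3)^K\min(1,\epsilon/M)$. Lemma \ref{lem:taylor} and Theorem \ref{thm:circuit} give homogeneous polynomials $P_k$ with $|P_k-f_k|\le\eta Mr^{-k}$ on $\DD^n$. Set $P=f(\mathbf 0)+\sum_{k=1}^K\beta_kP_k$. By homogeneity, the additional error on $Z_{r/2}$ is at most
\[
\sum_{k=1}^K\Big(\frac3{2r}\Big)^k\eta M\le\frac\epsilon2\,K2^{-K}\le\frac\epsilon2 .
\]
Both the cost and $\|P-f(\mathbf 0)\|_1/M$ are at most $\big(s\,(2+M/\epsilon)(6/r)^K\big)^{O(1)}$, which has the stated form.
\end{proof}

The polynomial dependence on $M/\epsilon$ cannot be removed, and its exponent must depend on $r$.

\begin{exm}
\label{ex:lower}
Let $f=\prod_{i=1}^m\frac12(1+z_{2i-1}+z_{2i}-z_{2i-1}z_{2i})$. Each of the $m$ factors is affine in each variable and equals $\pm1$ at the vertices, so we may take all $V_j=[-1,1]$. Each has radius at most $3r$. Hence $f$ is $(r,M)$-regular with $M=e^{3rm}$ and $s=O(m)$. On $\{-1,1\}^{2m}$, $f$ is a combination of $4^m$ orthonormal characters with coefficients $\pm2^{-m}$. A polynomial with $N$ monomials involves at most $N$ characters, so its mean-square error is at least $1-N4^{-m}$. Accuracy $\epsilon=1/2$ thus requires $N\ge\frac34M^{(\ln4)/(3r)}$. Letting $m\to\infty$ shows that $\nu(r)\ge(\ln4)/(3r)$ for any method. \qed
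\end{exm}

\section{Relaxations and Convergence}
\label{sec:relax}
The polynomial $P$ does not depend on the distribution of $\bom$, and its error bound survives integration against any distribution. Consider a class of distributions on the cubes $\ovOmega$, each specified by a description of length $\ell\ge n_\omega$.

\begin{definition}
The class has \emph{tractable moments} if, for every $K\ge1$ and every multi-index $\beta$ with $|\beta|\le K$, the moment $\E[\bom^\beta]$ can be computed within $2^{-K}$ in $\ell^{O(1)}2^{O(K)}$ operations.
\end{definition}

This condition concerns only $K$ components of $\bom$ at a time, and it allows a cost exponential in $K$. It turns out to be exactly what is needed.

\begin{theorem}
\label{thm:equiv}
For a class of distributions, the following are equivalent.
\begin{enumerate}
\item[(i)] The class has tractable moments.
\item[(ii)] For each fixed $r$, there is an algorithm with the following property. Given a distribution in the class, $f$ as in Assumption \ref{ass:regular}, and $\epsilon>0$, it lists a real polynomial $Q$ with $|F-Q|\le\epsilon$ on the complex $r/2$-neighborhood of $\ovX$. Its cost is polynomial in $\ell$, $s$ and $M/\epsilon$.
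\item[(iii)] For each fixed $r$, there is an algorithm with the following property. Given such a distribution and $f$, and an interval $X\subset\ovX$ with $w(X)>0$, it returns affine relaxations of $F$ on $X$ with
\[
F^{cc}_X-F^{cv}_X\le\frac{M}{r^2}\,w(X)^2 .
\]
Its cost is polynomial in $\ell$, $s$ and $1/w(X)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Apply Theorem \ref{thm:main} with accuracy $\epsilon/2$, and write
\[
P=f(\mathbf 0)+\sum_{\alpha,\beta}c_{\alpha\beta}\,\x^\alpha\bom^\beta,\qquad\Lambda=\sum_{\alpha,\beta}|c_{\alpha\beta}|.
\]
Let $K$ be the least positive integer with $K\ge\deg P$ and $2^{-K}\Lambda\le\epsilon/2$. Then $2^K$ is polynomial in $s$ and $M/\epsilon$. For each $\beta$ that occurs, compute $\hat\mu_\beta$ within $2^{-K}$ of $\E[\bom^\beta]$. The polynomial
\[
Q(\x)=f(\mathbf 0)+\sum_{\alpha,\beta}c_{\alpha\beta}\,\hat\mu_\beta\,\x^\alpha
\]
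approximates $F$ on $\ovX$. On the complex neighborhood, $|\x^\alpha|\le2^{\deg P}$, so we compute the moments with $K+\deg P$ in place of $K$. This keeps the cost polynomial and proves (ii).

Assume (ii). Let $\x_0$ be the midpoint of $X$, let $w=w(X)\le2$, and compute $Q$ with $\epsilon=Mw^2/(12r)$. For $\x\in X$, put $\h=\x-\x_0$, so that $\|\h\|_\infty\le w/2$. The bound of Lemma \ref{lem:holo} passes from $f$ to $F$. Cauchy's estimate then gives $|\frac12\h^{\mathrm T}\nabla^2F\,\h|\le M\|\h\|_\infty^2/r^2$ at every point of $\ovX$. Applied to $F-Q$, it gives $|\nabla(F-Q)(\x_0)^{\mathrm T}\h|\le\epsilon w/r$. By Taylor's theorem,
\[
\big|F(\x)-Q(\x_0)-\nabla Q(\x_0)^{\mathrm T}\h\big|\le\frac{Mw^2}{4r^2}+\epsilon\Big(1+\frac2r\Big)\le\frac{Mw^2}{2r^2}.
\]
Subtracting and adding $Mw^2/(2r^2)$ to the tangent plane of $Q$ at $\x_0$ proves (iii).

Assume (iii), and let $|\beta|\le K$. With $n_x=1$, the function $f(x,\bom)=\bom^\beta$ has a $(1,2^K)$-regular representation of size $O(n_\omega+K)$. Its relaxations on an interval of width $2^{-K}$ enclose $\E[\bom^\beta]$ within $2^{-K}$. This proves (i).
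\end{proof}

The relaxations in (iii) have the same convergence order as those of \cite{ShaoScott}. Their prefactor depends only on $r$ and $M$.

\begin{corollary}
\label{cor:opt}
Fix $r$, $n_x$, and a class with tractable moments. Under Assumption \ref{ass:regular}, one can compute $\x^*\in\ovX$ and a number $F^L$ with
\[
F^L\le\min_{\x\in\ovX}F(\x)\le F(\x^*)\le F^L+\epsilon
\]
at a cost polynomial in $\ell$, $s$ and $M/\epsilon$.
\end{corollary}
\begin{proof}
Divide $\ovX$ into $\lceil2r^{-1}\sqrt{M/\epsilon}\,\rceil^{n_x}$ equal cubes. On each, the relaxations of Theorem \ref{thm:equiv} have gap at most $\epsilon$. Let $F^L$ be the least of the minima of the affine functions $F^{cv}_X$, and let $\x^*$ attain it.
\end{proof}

Some restriction on $n_x$ is needed even without uncertainty. The average of $x_ix_j$ over the edges of a graph is $(1,3)$-regular, and minimizing it is the maximum cut problem.

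The same polynomial also gives a rigorous error bound for SAA.

\begin{corollary}
Let $c_{\alpha\beta}$, $\hat\mu_\beta$ and $\Lambda$ be as in the first part of the proof of Theorem \ref{thm:equiv}. For any $\bom^1,\dots,\bom^N\in\ovOmega$,
\[
\sup_{\x\in\ovX}\Big|F(\x)-\frac1N\sum_{i=1}^Nf(\x,\bom^i)\Big|\le\mathcal B\equiv\frac{3\epsilon}2+\sum_{\alpha,\beta}|c_{\alpha\beta}|\,\Big|\hat\mu_\beta-\frac1N\sum_{i=1}^N(\bom^i)^\beta\Big| .
\]
If the $\bom^i$ are independent copies of $\bom$, then $\E[\mathcal B]\le2\epsilon+\Lambda/\sqrt N$.
\end{corollary}
\begin{proof}
The first inequality follows from $|F-Q|\le\epsilon$, $|f-P|\le\epsilon/2$ and $|\x^\alpha|\le1$. For the second, the errors in the $\hat\mu_\beta$ contribute at most $\epsilon/2$, and each sample moment has variance at most $1/N$.
\end{proof}

Since $\Lambda/\epsilon$ is polynomially bounded, a sample of polynomial size gives $\E[\mathcal B]\le3\epsilon$. An unlucky sample makes $\mathcal B$ larger, but the bound remains valid.

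\section{Dependent Random Variables}
\label{sec:dependent}
It remains to exhibit distributions with tractable moments. We begin with cases that have exact formulas, and then treat Gaussian copulas.

\subsection{Distributions with Explicit Moments}
Let $\gamma_1,\dots,\gamma_m$ be independent random variables whose moments and characteristic functions can be evaluated in polynomial time. Let $\mathbf d$ be any vector and $\mathbf C$ any matrix of matching dimensions.

\begin{lemma}
\label{lem:explicit}
The following classes have tractable moments.
\begin{enumerate}
\item[(a)] Vectors $\bom=\mathbf d+\mathbf C\boldsymbol\gamma$ with values in $\ovOmega$.
\item[(b)] Vectors with components $\omega_i=\cos(d_i+(\mathbf C\boldsymbol\gamma)_i)$.
\item[(c)] Hidden Markov models with finitely many hidden states, in which the conditional moments of $\omega_t$ given the state at time $t$ can be evaluated in polynomial time.
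\end{enumerate}
\end{lemma}
\begin{proof}
Write the monomial as $\omega_{i_1}\cdots\omega_{i_q}$ with $q\le K$. For (a) and $I\subset\{1,\dots,q\}$, let
\[
a_t(I)=\E\prod_{l\in I}\Big(d_{i_l}+\sum_{j\le t}C_{i_lj}\gamma_j\Big).
\]
Independence gives
\[
a_t(I)=\sum_{I'\subset I}a_{t-1}(I\setminus I')\,\E[\gamma_t^{|I'|}]\prod_{l\in I'}C_{i_lt}.
\]
There are $3^q$ summands in total for each $t$. For (b), expand the product into $2^q$ complex exponentials. The expectation of each is a constant times a product of $m$ values of characteristic functions. For (c), the moment is obtained by multiplying the transition matrices, alternating with diagonal matrices of conditional moments.
\end{proof}

Case (a) is the linear model of dependence used in \cite{ShaoScott}. In case (b), the entries of $\mathbf C$ may be arbitrarily large. They do not affect $r$ or $M$, because regularity is measured in $\bom$ and not in $\boldsymbol\gamma$.

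\subsection{Gaussian Copulas}
Let $\boldsymbol\xi$ be a centered normal vector with unit variances and any correlation matrix, possibly singular. Put $\omega_i=\psi(\xi_i)$, where $\psi(u)=\mathrm{erf}(u/\sqrt2)$. Each $\omega_i$ is then uniform on $[-1,1]$. Other marginals are obtained by including their inverse distribution functions in $f$, when these are factorable in the sense of Definition \ref{def:factorable}.

\begin{theorem}
\label{thm:copula}
Gaussian copulas have tractable moments.
\end{theorem}
\begin{proof}
A moment of order $q\le K$ equals $\E\prod_{i=1}^q\psi((L\mathbf g)_i)$. Here $\mathbf g$ is standard normal in $\R^K$, and $L$ is a $q\times K$ matrix with unit rows, obtained by Cholesky factorization. Factor $I+L^{\mathrm T}L=U^{\mathrm T}U$ with $\det U>0$. This matrix is at least $I$ and has trace at most $2K$. Hence $\|U^{-1}\|\le1$ and $1\le\det U\le2^{K/2}$. With $\mathbf g=U^{-1}\mathbf y$, the moment is the integral over $\R^K$ of the entire function
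\[
\Psi(\mathbf y)=\frac{\exp(-\frac12\sum_ig_i^2)}{(2\pi)^{K/2}\det U}\prod_{i=1}^q\psi((L\mathbf g)_i).
\]
Integrating $\psi'$ along a vertical segment gives $|\psi(u+\mathrm it)|\le1+|t|e^{t^2/2}\le2e^{t^2}$. Also, $\|\mathrm{Im}\,\mathbf g\|^2+\|L\,\mathrm{Im}\,\mathbf g\|^2=\|\mathrm{Im}\,\mathbf y\|^2$. Therefore
\begin{equation}
\label{eq:growth}
|\Psi(\mathbf y)|\le2^K\exp(\|\mathrm{Im}\,\mathbf y\|^2).
\end{equation}

Let $\mathcal E_t=\{\mathbf y\in\R^K:\|U^{-1}\mathbf y\|\le t\sqrt K\}$, and tile $\R^K$ by unit cubes with integer centers. A cube that meets $\mathcal E_4$ has its center in $\mathcal E_{4.5}$. A cube with center in $\mathcal E_{4.5}$ lies in $\mathcal E_5$, which has volume $2^{O(K)}$. Starting at the origin, search through touching cubes with centers in $\mathcal E_{4.5}$. This takes $2^{O(K)}$ operations, and the cubes found cover the convex set $\mathcal E_4$. Since $|\psi|\le1$ on $\R$, the rest of the space contributes at most
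\[
\mathbb P(\|\mathbf g\|^2>16K)\le e^{-4K}\,\E e^{\|\mathbf g\|^2/4}=e^{-4K}2^{K/2}\le2^{-K-1}.
\]

On a cube with center $\mathbf y_0$, write $\mathbf y=\mathbf y_0+\mathbf u$ with $\|\mathbf u\|\le\sqrt K/2$. By \eqref{eq:growth}, $|\Psi(\mathbf y_0+t\mathbf u)|\le(2e)^K$ for complex $|t|\le2$. The Taylor polynomial of $\Psi$ at $\mathbf y_0$ of total degree $N$ thus has error at most $(2e)^K2^{-N}$ on the cube. For some $N=O(K)$, these errors sum to at most $2^{-K-1}$ over all the cubes. Each polynomial has $\binom{K+N}{K}=2^{O(K)}$ coefficients. It is computed by truncated series arithmetic from values of $\exp$ and $\mathrm{erf}$, and is integrated exactly.
\end{proof}

\begin{exm}
Return to Example \ref{ex:network} with a fixed coupling bound $B$. Let the $mN$ disturbances follow a Gaussian copula with an arbitrary correlation in space and time. By Theorems \ref{thm:equiv} and \ref{thm:copula}, rigorous relaxations of $F$ on $X$ with gap $32e^{8B}w(X)^2$ can be computed at a cost polynomial in $m$, $N$ and $1/w(X)$. The uniform partitioning rule of \cite{ShaoScott} would use on the order of $w(X)^{-mN}$ cells. \qed
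\end{exm}

\section{Conclusions}
\label{sec:concl}
We have shown that, for a fixed radius of analyticity, factorable functions have uniform polynomial enclosures that can be computed deterministically in polynomial time. This holds in any dimension and for computational graphs of any depth. Rigorous bounds on expected values therefore do not require a partition of the uncertainty set. Polynomial-time, second-order relaxations exist precisely for the classes of distributions with tractable moments, which include linear models, hidden Markov models and all Gaussian copulas.

Three limitations remain. Nonsmooth operations such as $\max$ are not covered. The exponent $\nu(r)$ is $e^{O(1/r)}$, whereas Example \ref{ex:lower} gives a lower bound only of order $1/r$. Finally, the absolute exponents were not optimized, and they would have to be reduced considerably before the construction could be used in a B\&B solver.

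\footnotesize
\begin{thebibliography}{99}
\bibitem{SDR} Shapiro, A., Dentcheva, D., Ruszczy\'nski, A.: Lectures on Stochastic Programming. SIAM (2009)
\bibitem{ShaoScott} Shao, Y., Scott, J.K.: Convex relaxations for global optimization under uncertainty described by continuous random variables. arXiv:1709.08780 (2017)
\bibitem{McCormick} McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. \textbf{10}, 147--175 (1976)
\bibitem{DKLNS} Dick, J., Kuo, F.Y., Le Gia, Q.T., Nuyens, D., Schwab, C.: Higher order QMC Petrov--Galerkin discretization for affine parametric operator equations with random field inputs. SIAM J. Numer. Anal. \textbf{52}, 2676--2702 (2014)
\bibitem{Goda} Goda, T.: Polynomial tractability for integration in an unweighted function space with absolutely convergent Fourier series. Proc. Amer. Math. Soc. \textbf{151} (2023)
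\bibitem{GS} Gamarnik, D., Smedira, D.: Integrating high-dimensional functions deterministically. arXiv:2402.08232 (2024)
\bibitem{Barvinok26} Barvinok, A.: Computing Gaussian and exponential integrals in $\R^n$. arXiv:2606.23556 (2026)
\bibitem{SCGP} Sankaranarayanan, S., Chou, Y., Goubault, E., Putot, S.: Reasoning about uncertainties in discrete-time dynamical systems using polynomial forms. In: Advances in Neural Information Processing Systems 33 (2020)
\bibitem{MakinoBerz} Makino, K., Berz, M.: Taylor models and other validated functional inclusion methods. Int. J. Pure Appl. Math. \textbf{4}, 379--456 (2003)
\bibitem{RVHC} Rajyaguru, J., Villanueva, M.E., Houska, B., Chachuat, B.: Chebyshev model arithmetic for factorable functions. J. Global Optim. \textbf{68}, 413--438 (2017)
\bibitem{Vybiral} Vyb\'iral, J.: Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. J. Complexity \textbf{30}, 48--55 (2014)
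\bibitem{Pisier} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique (1980--1981)
\bibitem{BS} Bruck, J., Smolensky, R.: Polynomial threshold functions, $AC^0$ functions, and spectral norms. SIAM J. Comput. \textbf{21}, 33--42 (1992)
\bibitem{BSS} Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. \textbf{41}, 1704--1721 (2012)
\bibitem{KM} Kushilevitz, E., Mansour, Y.: Learning decision trees using the Fourier spectrum. SIAM J. Comput. \textbf{22}, 1331--1348 (1993)
\bibitem{VSBR} Valiant, L.G., Skyum, S., Berkowitz, S., Rackoff, C.: Fast parallel computation of polynomials using few processors. SIAM J. Comput. \textbf{12}, 641--644 (1983)
\bibitem{BarvinokBook} Barvinok, A.: Combinatorics and Complexity of Partition Functions. Springer (2016)
\bibitem{Smolyak} Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. \textbf{4}, 240--243 (1963)
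\bibitem{RR} Raz, R., Reingold, O.: On recycling the randomness of states in space bounded computation. In: Proc. 31st ACM Symposium on Theory of Computing (1999)
\bibitem{BCG} Braverman, M., Cohen, G., Garg, S.: Pseudorandom pseudo-distributions with near-optimal error for read-once branching programs. SIAM J. Comput. \textbf{49} (2020)
\bibitem{PV} Pyne, E., Vadhan, S.: Pseudodistributions that beat all pseudorandom generators. In: Proc. 36th Computational Complexity Conference (2021)
\bibitem{EHJK} E, W., Hutzenthaler, M., Jentzen, A., Kruse, T.: On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. J. Sci. Comput. \textbf{79}, 1534--1571 (2019)
\bibitem{BM} Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Global Optim. \textbf{52}, 1--28 (2012)
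\bibitem{Alon} Alon, N.: Explicit expanders of every degree and size. Combinatorica \textbf{41}, 447--463 (2021)
\bibitem{Valiant} Valiant, L.G.: Completeness classes in algebra. In: Proc. 11th ACM Symposium on Theory of Computing, 249--261 (1979)
\end{thebibliography}

\end{document}
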